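# Trace-distance bounds for free-fermionic states: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free-fermionic (fermionic Gaussian) state is fixed by its correlation matrix. A theorem of Bittel, Mele, Eisert and Leone says how far the state can move in trace norm when this matrix is perturbed. The answer is at most half the trace norm of the perturbation and, for pure states of equal parity, at most half its Frobenius norm. We prove each bound in a few lines. For mixed states, we bring the *difference* of the two correlation matrices into normal form. The derivative of the state with respect to each entry that changes is then half the difference of two states, and so has trace norm at most one. For pure states, we count particles. The proof also shows that the mixed-state bound is an equality for every perturbation of rank two.

## I. Introduction

Free-fermionic states describe non-interacting fermions and the outputs of matchgate circuits. They can be simulated and learned efficiently, because a state of $n$ modes is fixed by a $2n\times 2n$ matrix of two-point correlations. Any measurement of this matrix has errors, so learning and certification protocols need an inequality that converts an error in the matrix into an error in the state.

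Bittel, Mele, Eisert and Leone [1] found two such inequalities with sharp constants, one for pure states and one for mixed states. Their proofs take several pages of explicit computation. It is natural to ask: *Is there a direct reason why these inequalities hold?*

We give one for each inequality. For mixed states, the reason is that no term in Wick's expansion uses an index twice. For pure states, it is that an even state orthogonal to the vacuum contains at least two particles. No result of Ref. [1] is used. Beyond elementary linear algebra we need only Wick's theorem, whose short proof is included.

Section II fixes the notation. Section III states the bounds and explains the argument. Sections IV and V compare it with earlier work and list open questions. The complete proofs are in the supplemental material, Sections VI and VII.

## II. Preliminaries

On $n$ qubits, the Majorana operators are $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$ for $j\in[n]$. The *correlation matrix* of a state $\rho$ is the real antisymmetric matrix with entries $\Gamma(\rho)_{ab}=-\frac i2\operatorname{Tr}([\gamma_a,\gamma_b]\rho)$. Since $\gamma_{2j-1}\gamma_{2j}=iZ_j$,
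$$
\Gamma(\rho)_{2j-1,2j}=\operatorname{Tr}(Z_j\rho). \tag{1}
$$
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms.

Every real antisymmetric $2n\times2n$ matrix has a *normal form*
$$
C=Q\Big(\bigoplus_{j=1}^n c_jJ\Big)Q^T,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}, \tag{2}
$$
with $Q\in\mathrm O(2n)$ and $c_j\ge0$. In particular, $\|C\|_1=2\sum_jc_j$ and $\|C\|_\infty=\max_jc_j$.

Each $Q\in\mathrm O(2n)$ has a *free-fermionic unitary* $U_Q$, defined up to a phase by $U_Q^\dagger\gamma_aU_Q=\sum_bQ_{ab}\gamma_b$. These unitaries form a group, and $\Gamma(U_Q\rho U_Q^\dagger)=Q\Gamma(\rho)Q^T$. A *free-fermionic state* is a state of the form
$$
\rho=U_Q\bigotimes_{j=1}^n\frac{I+\lambda_jZ_j}{2}\,U_Q^\dagger,\qquad \lambda_j\in[-1,1]. \tag{3}
$$
Its correlation matrix is $Q(\bigoplus_j\lambda_jJ)Q^T$. By Eq. (2), the correlation matrices of free-fermionic states therefore form exactly the convex set
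$$
\mathcal K=\{\Gamma\in\mathbb R^{2n\times 2n}:\ \Gamma^T=-\Gamma,\ \|\Gamma\|_\infty\le1\}.
$$

The state (3) is pure exactly when its correlation matrix is orthogonal. Since the bit flips $X_j$ are free-fermionic, every such pure state has a vector of the form $U_Q|0^n\rangle$. This vector is an eigenvector of $Z^{\otimes n}$ (see Section VI), and the eigenvalue is called its *parity*.

A *change of modes* conjugates all states under consideration by the same $U_Q$. It preserves the set of free-fermionic states, the distances between states, and the distances between their correlation matrices.

## III. Perturbation bounds

**The two inequalities.** We prove the main theorem of Ref. [1].

**Theorem 1** (Perturbation bounds [1]). *Any two pure free-fermionic states $\psi,\phi$ of equal parity satisfy*
$$
\|\psi-\phi\|_1\le\tfrac12\|\Gamma(\psi)-\Gamma(\phi)\|_2. \tag{4}
$$
*Any two free-fermionic states $\rho,\sigma$, pure or mixed, satisfy*
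$$
\|\rho-\sigma\|_1\le\tfrac12\|\Gamma(\rho)-\Gamma(\sigma)\|_1. \tag{5}
$$

For Eq. (4), we choose modes in which $\psi$ is the vacuum. Then $\|\Gamma(\psi)-\Gamma(\phi)\|_2^2$ is eight times the mean particle number of $\phi$. By parity, this mean is at least twice the infidelity.

For Eq. (5), we choose modes in which $\Gamma(\sigma)-\Gamma(\rho)$ is block diagonal. Along the segment between the two matrices, only the $n$ independent entries $\Gamma_{2j-1,2j}$ then move. By Wick's theorem, the state is affine in each of them, with a slope that does not involve rows or columns $2j-1$ and $2j$. We may therefore find the slope after decoupling mode $j$ from the others. The entry can then be set to $+1$ or to $-1$, which exhibits the slope as half the difference of two states.

**The role of parity.** The main text of Ref. [1] prints Eq. (4) without a hypothesis, but one is needed: for the one-mode states $|0\rangle$ and $|1\rangle$ it would read $2\le\sqrt2$. The precise statement, in the supplemental material of Ref. [1], assumes $\|\Gamma(\psi)-\Gamma(\phi)\|_\infty<2$ and adds that the states are orthogonal otherwise. We recover this form as well.

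**Proposition 1** (Operator-norm form of the hypothesis). *Let $\psi,\phi$ be pure free-fermionic states. If $\|\Gamma(\psi)-\Gamma(\phi)\|_\infty<2$, they have equal parity, so Eq. (4) holds. Otherwise they are orthogonal.*

For states of opposite parity the left-hand side of Eq. (4) equals $2$. The inequality then holds only in the trivial case where its right-hand side is at least $2$. Thus Theorem 1 covers every nontrivial case in which Eq. (4) is true.

## IV. Related works

The closest work is Ref. [1], which contains the only earlier proof of Theorem 1 that we know. Its proof of Eq. (5) has five steps:

1. It derives a nested-commutator formula for the derivative of the state in an arbitrary direction, working in the normal modes of the state.
2. It evaluates this derivative at the vacuum, as a block matrix on the sectors with zero, one and two particles.
3. It bounds the blocks. This requires the inequality $\|C\|_1^2+2\operatorname{Tr}(\Lambda C\Lambda C)\ge2\|C\|_2^2+\operatorname{Tr}(C\Lambda)^2$ for antisymmetric $C$ and $\Lambda=\bigoplus_jJ$, which is proved using $4\times4$ Pfaffians.
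4. It extends the estimate to mixed states by a convex decomposition.
5. It integrates along the segment between the two correlation matrices.

We take the last step from Ref. [1]. Working in the normal modes of the difference lets us replace the first four by Lemma 2 below, which needs no formula for the derivative.

For Eq. (4), Ref. [1] starts from the Pfaffian overlap formula [2], shows that the spectrum of $\Gamma(\psi)^T\Gamma(\phi)$ is doubly degenerate, and applies a product inequality to the eigenvalues. We need none of these steps. The idea we use instead, bounding the infidelity by a mean particle number, is the fidelity witness of Gluza, Kliesch, Eisert and Aolita [3]. Similar estimates appear in Ref. [4], and in Ref. [1] where a pure free-fermionic state is compared with an arbitrary state. Here we only combine this idea with parity, which supplies the factor of two needed for the sharp constant.

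Among related results, Holevo [5] gives overlap estimates for fermionic Gaussian states, and Ref. [6] carries the derivative method over to bosons. Rubin [7] proves a Frobenius-norm bound for mixed states with $\|\Gamma\|_\infty\le1-c$, with a constant that diverges as $c\to0$. Negari et al. [8] quote Eq. (5) from Ref. [1] to obtain a Gaussian de Finetti theorem.

## V. Discussion and open questions

Both constants in Theorem 1 have a simple origin. In Eq. (5), a unit change of one normal-form entry moves the state by one unit in trace norm, while the trace norm of the matrix counts that entry twice. In Eq. (4), the constant records that a parity-preserving excitation of the vacuum has at least two particles.

The proof shows that Eq. (5) is an equality for every rank-two perturbation, in any number of modes. This extends the one-mode case noted in Ref. [1], and it would be interesting to determine all cases of equality. One may also ask for a similar proof of the bosonic bound of Ref. [6]. Our argument does not transfer directly, since a bosonic moment can use the same index many times.

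## References

[1] L. Bittel, A. A. Mele, J. Eisert and L. Leone, *Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography*, arXiv:2409.17953.

[2] S. Bravyi and D. Gosset, *Complexity of quantum impurity problems*, Commun. Math. Phys. **356**, 451 (2017).

[3] M. Gluza, M. Kliesch, J. Eisert and L. Aolita, *Fidelity witnesses for fermionic quantum simulations*, Phys. Rev. Lett. **120**, 190501 (2018).

[4] T. Haug, X. Turkeshi and P. Sierant, *Practical tests and witnesses of fermionic non-Gaussianity*, arXiv:2605.26218.

[5] A. S. Holevo, *On estimates of trace-norm distance between quantum Gaussian states*, arXiv:2408.11400.

[6] L. Bittel, F. A. Mele, A. A. Mele, S. Tirone and L. Lami, *Optimal estimates of trace distance between bosonic Gaussian states and applications to learning*, Quantum **9**, 1769 (2025).

[7] R. Rubin, *Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum*, arXiv:2609.23189.

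[8] A.-R. Negari, F. Salek, Z. Zimborás, A. Harrow, P. Hayden and J. Eisert, *Approximation theorems for fermionic Gaussian states*, arXiv:2610.01860.

[9] S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. **5**, 216 (2005).

---

# Supplemental material

## VI. Preliminaries

This section contains only textbook material (see, e.g., Ref. [9]). A reader who knows Wick's theorem needs just Eqs. (S2) and (S3) and the property $(\ast)$.

The Pfaffian of an antisymmetric matrix $C$ is a signed sum, over the perfect matchings of its index set, of the products $\prod C_{ab}$ over the matched pairs $a<b$. It equals $1$ for the empty matrix and $0$ in odd dimension. It satisfies $\operatorname{Pf}(C)^2=\det C$ and $\operatorname{Pf}(MCM^T)=\det(M)\operatorname{Pf}(C)$.

For $S\subseteq[2n]$, let $\gamma_S$ be the product of the $\gamma_a$ with $a\in S$, in increasing order. Let $\Gamma|_S$ be the principal submatrix of $\Gamma$ on $S$.

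**Lemma 1** (Wick's theorem). *A free-fermionic state $\rho$ with correlation matrix $\Gamma$ satisfies $\operatorname{Tr}(\gamma_S\rho)=i^{|S|/2}\operatorname{Pf}(\Gamma|_S)$ for all $S\subseteq[2n]$.*

*Proof.* First let $Q=I$ in Eq. (3). If $S$ is a union of pairs $\{2j-1,2j\}$, both sides equal the product of $i\lambda_j$ over these pairs. Otherwise $S$ contains exactly one index of some pair. Then $\gamma_S$ flips the corresponding qubit and $\Gamma|_S$ has a zero row, so both sides vanish.

For general $Q$, put $\gamma(w)=\sum_aw_a\gamma_a$ for $w\in\mathbb R^{2n}$, and consider the identity
$$
\frac1{m!}\sum_{\pi}\operatorname{sgn}(\pi)\operatorname{Tr}\big(\gamma(w_{\pi(1)})\cdots\gamma(w_{\pi(m)})\rho\big)=i^{m/2}\operatorname{Pf}\big[w_r^T\Gamma w_s\big]_{r,s=1}^m, \tag{S1}
$$
where $\pi$ runs over the permutations of $[m]$. Both sides are multilinear and alternating in the vectors $w_1,\dots,w_m$. It thus suffices to check Eq. (S1) on increasing tuples of columns $q_a$ of $Q$. There it is the case just treated, since $U_Q^\dagger\gamma(q_a)U_Q=\gamma_a$ and $Q^T\Gamma Q=\bigoplus_j\lambda_jJ$. Evaluating Eq. (S1) on standard basis vectors gives the claim. $\square$

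The $\gamma_S$ form an orthogonal operator basis. Hence, for $\Gamma\in\mathcal K$, the free-fermionic state with correlation matrix $\Gamma$ is
$$
R(\Gamma):=2^{-n}\sum_{|S|\text{ even}}i^{|S|/2}\operatorname{Pf}(\Gamma|_S)\,\gamma_S^\dagger. \tag{S2}
$$
We regard $R$ as an operator-valued polynomial in the variables $\Gamma_{ab}$ with $a<b$. Its monomials come from matchings, so
$$
\textit{no index occurs twice in any monomial of }R. \tag{$\ast$}
$$

Taking $S=[2n]$ in Lemma 1 gives
$$
\operatorname{Tr}(Z^{\otimes n}\rho)=\operatorname{Pf}\Gamma(\rho). \tag{S3}
$$
For a pure state, $\Gamma$ is orthogonal and its Pfaffian is $\pm1$, so the state has a definite parity. A change of modes multiplies all parities by the same sign $\det Q$.

## VII. Proofs of the norm inequalities

### A. A general lemma

Write $\partial_j$ for the derivative with respect to the variable $\Gamma_{2j-1,2j}$.

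**Lemma 2** (Unit slope). *For every $\Gamma\in\mathcal K$ and $j\in[n]$, we have $\|\partial_jR(\Gamma)\|_1=1$.*

*Proof.* By $(\ast)$,
$$
R(\Gamma)=A(\Gamma)+\Gamma_{2j-1,2j}\,B(\Gamma), \tag{S4}
$$
where $A$ does not involve $\Gamma_{2j-1,2j}$, and $B=\partial_jR$ involves no entry of the rows or columns $2j-1$ and $2j$.

Obtain $\Gamma^\pm$ from $\Gamma$ by setting these rows and columns to zero and then placing $\pm J$ in the $j$-th diagonal block. Up to reordering the indices, $\Gamma^\pm$ is the direct sum of $\pm J$ and a principal submatrix of $\Gamma$, so $\Gamma^\pm\in\mathcal K$. Since $A(\Gamma^+)=A(\Gamma^-)$ and $B(\Gamma^\pm)=B(\Gamma)$, Eq. (S4) gives
$$
\partial_jR(\Gamma)=\tfrac12\big(R(\Gamma^+)-R(\Gamma^-)\big). \tag{S5}
$$
By Eq. (1), the two states $R(\Gamma^\pm)$ are supported on opposite eigenspaces of $Z_j$. Their difference therefore has trace norm $2$. $\square$

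### B. The bound for pure states

*Proof of Eq. (4).* Change modes so that $\psi=|0^n\rangle\langle0^n|$. Then $\Gamma(\psi)=\bigoplus_jJ$, and $\phi$ has even parity. Let $N=\sum_j(I-Z_j)/2$ be the particle number. Both correlation matrices are orthogonal, so each has squared Frobenius norm $2n$. Expanding the square and using Eq. (1),
$$
\|\Gamma(\psi)-\Gamma(\phi)\|_2^2=4n-4\sum_{j=1}^n\operatorname{Tr}(Z_j\phi)=8\operatorname{Tr}(N\phi). \tag{S6}
$$
A measurement of $N$ in the state $\phi$ gives $0$ with probability $F=|\langle\psi|\phi\rangle|^2$. Every other outcome is even, and hence at least $2$. Therefore
$$
\|\Gamma(\psi)-\Gamma(\phi)\|_2^2\ \ge\ 16(1-F)\ =\ 4\|\psi-\phi\|_1^2, \tag{S7}
$$
where the last step is the identity $\|\psi-\phi\|_1=2\sqrt{1-F}$, valid for any two pure states. $\square$

*Proof of Proposition 1.* Let $\Delta=\Gamma(\phi)-\Gamma(\psi)$, so that $\|\Delta\|_\infty\le2$.

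Suppose $\|\Delta\|_\infty<2$. Each matrix on the segment from $\Gamma(\psi)$ to $\Gamma(\phi)$ is at operator-norm distance less than $1$ from one of these two orthogonal matrices, and is therefore invertible. The Pfaffian thus keeps its sign along the segment, and the parities agree by Eq. (S3).

Suppose $\|\Delta\|_\infty=2$. Change modes so that $\Delta=\bigoplus_jc_jJ$, where some $c_j$ equals $2$. By Eq. (1), $\operatorname{Tr}(Z_j\phi)=1$ and $\operatorname{Tr}(Z_j\psi)=-1$, so the states are orthogonal. $\square$

**Remark 1** (Sharpness). For $n\le3$ the only even outcomes are $0$ and $2$, so Eq. (4) is an equality, as found in Ref. [1]. Without the parity hypothesis, a nonzero outcome is still at least $1$. The same proof then gives $\|\psi-\phi\|_1\le\frac1{\sqrt2}\|\Gamma(\psi)-\Gamma(\phi)\|_2$ for all pure free-fermionic states, with equality for $|0\rangle$ and $|1\rangle$.

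### C. The bound for mixed states

*Proof of Eq. (5).* By Eq. (2), we can change modes so that
$$
\Delta:=\Gamma(\sigma)-\Gamma(\rho)=\bigoplus_{j=1}^nc_jJ,\qquad c_j\ge0.
$$
For $t\in[0,1]$, the matrix $\Gamma_t=\Gamma(\rho)+t\Delta$ lies in $\mathcal K$ by convexity. We have $R(\Gamma_0)=\rho$ and $R(\Gamma_1)=\sigma$. Hence
$$
\|\sigma-\rho\|_1=\Big\|\int_0^1\sum_{j=1}^nc_j\,\partial_jR(\Gamma_t)\,dt\Big\|_1\ \le\ \sum_{j=1}^nc_j\ =\ \tfrac12\|\Delta\|_1, \tag{S8}
$$
where the first step is the chain rule for the polynomial $R$, and the second is the triangle inequality together with Lemma 2. This completes the proof of Theorem 1. $\square$

**Remark 2** (Sharpness). If $\Delta$ has rank two, only one $c_j$ is nonzero. Equation (S4) then gives $\sigma-\rho=c_j\,\partial_jR(\Gamma(\rho))$, so Eq. (5) is an equality by Lemma 2.
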